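# A Short Proof That Low-rank Tensor Autoregressions Approximate Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Long dependencies in a time series can be modeled with a latent state or with many autoregressive lags. Lee, Warrington, Glaser and Linderman connected the two approaches. They showed that an order-$L$ tensor autoregression of Tucker rank $n+2m$, or CP rank $n+3m$, approximates the Kalman predictor of a stable linear dynamical system with error $\mathcal O(\lambda_{\max}^L)$. Here $n$ and $m$ count the real eigenvalues and conjugate pairs of the filter matrix, and $\lambda_{\max}$ is its spectral radius. Their proof constructs the two factorizations separately from a real modal form. In this paper, we obtain both from one identity. Summing over the cube roots of unity turns each conjugate pair into three real rank-one terms whose factors span only two dimensions. A small perturbation then removes the diagonalizability used in the original proof. For $\lambda_{\max}>0$, the argument gives the stated rate whenever any order-$L$ autoregression can achieve it.

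## 1 Introduction

Many time series depend on their distant past. A linear dynamical system (LDS) stores this past in a latent state, which must be inferred. An autoregression reads it directly from the observations, but needs a new matrix of parameters for every lag. *Switching autoregressive low-rank tensor* (SALT) models [1] reduce this cost by stacking the matrices into a tensor of low rank.

The theoretical basis for SALT is Proposition 1 of Lee et al. [1], which says how much rank and how many lags suffice to imitate a stable LDS. Its proof, the only one we know of, bounds the truncation error entry by entry and puts the filter matrix in real modal form. It then builds a Tucker core index by index, and builds a second, larger factorization for the CP model.

We give a proof with one construction. Over the complex numbers, the autoregressive tensor is a sum of rank-one terms, one per eigenvalue. We rewrite each conjugate pair as three real terms whose factors sum to zero in every mode. Counting the terms gives the CP rank, and counting the dimensions they span gives the Tucker rank.

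The proof in [1] uses two assumptions that its statement omits: the filter matrix is diagonalizable, and the observations are bounded. We recover the full result under these assumptions, with the same ranks and rate, and we weaken both. We also show that the rate can fail if no assumption at all is made on the filter.

## 2 Background

This section fixes notation and recalls the two model classes.

**Notation.** We write $\|\cdot\|$ for the $\infty$-norm of a vector and for the induced matrix norm, the largest absolute row sum. A bar denotes complex conjugation. The tensor $u\circ v\circ w$ has entries $u_iv_jw_l$. A tensor $\mathcal T\in\mathbb R^{N\times N\times L}$ has frontal slices $T_1,\dots,T_L\in\mathbb R^{N\times N}$.

**Tensor decompositions.** Tucker and CP decompositions of rank $r$ [2] have the respective forms
$$
\sum_{i,j,k=1}^r g_{ijk}\,u_i\circ v_j\circ w_k
\qquad\text{and}\qquad
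\sum_{j=1}^r g_j\,u_j\circ v_j\circ w_j .
$$
All coefficients and factors are real. As in [1], the factors need not be linearly independent.

**Tensor autoregressions.** The approximation in [1] uses SALT models with a single discrete state, and we consider only these. An order-$L$ model has a tensor $\mathcal T$, a bias $\beta$, and predictive mean
$$
\hat y_t^{(\mathsf{SALT})}=\beta+\sum_{l=1}^L T_l\,y_{t-l}. \tag{1}
$$
It is a Tucker-SALT or CP-SALT model of rank $r$ if $\mathcal T$ has the corresponding decomposition.

**Linear dynamical systems.** An LDS has states $x_t\in\mathbb R^D$ and observations $y_t\in\mathbb R^N$ with
$$
x_t=Ax_{t-1}+b+\epsilon_t,\qquad y_t=Cx_t+d+\delta_t .
$$
The noises $\epsilon_t\sim\mathcal N(0,Q)$ and $\delta_t\sim\mathcal N(0,R)$ are all independent, and $R$ is invertible, as in the filter equations of [1]. The LDS is *stable* if $A$ has spectral radius less than one. Its *steady state* is the stationary solution, and we write $\mu=\mathbb E\,y_t$.

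**The steady-state predictor.** We use the same textbook facts about stable systems as Lee et al. (see [3, Theorem 3.3.3] and [4, Chapter 4]). The Kalman gains converge to $K=\Sigma C^\top(C\Sigma C^\top+R)^{-1}$, where $\Sigma$ is the unique positive semidefinite solution of
$$
\Sigma=A(I-KC)\Sigma A^\top+Q. \tag{2}
$$
The filter matrix $\Gamma=A(I-KC)$ has spectral radius $\lambda_{\max}<1$. The centered state estimate $s_t=\mathbb E[x_t\mid y_{<t}]-\mathbb E\,x_t$ obeys
$$
s_{t+1}=\Gamma s_t+AK(y_t-\mu).
$$
Since $\Gamma^l\to0$ geometrically, iterating this recursion gives the predictive mean
$$
\hat y_t^{(\mathsf{LDS})}=\mu+Cs_t=\mu+\sum_{l\ge1}H_l\,(y_{t-l}-\mu),
\qquad H_l=C\,\Gamma^{l-1}AK. \tag{3}
$$
The series converges in mean square. It also converges on every bounded history, where it defines the output of the steady-state filter.

## 3 One Decomposition for Both Ranks

Let $\Gamma$ have $n$ real eigenvalues and $m$ pairs of non-real conjugate eigenvalues, counted with multiplicity, so that $D=n+2m$. Put $\tau_L=\sum_{l>L}\|H_l\|$.

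**Proposition 1 (A Single Model Attains Both Ranks).** *Take a stable LDS in steady state, $L\ge1$ and $\eta>0$. There is an order-$L$ model that is both a Tucker-SALT model of rank $n+2m$ and a CP-SALT model of rank $n+3m$, and that satisfies*
$$
\big\|\hat y_t^{(\mathsf{LDS})}-\hat y_t^{(\mathsf{SALT})}\big\|\le M(\tau_L+\eta) \tag{4}
$$
*whenever $\|y_s-\mu\|\le M$ for all $s<t$. Under the Gaussian law of the LDS, the root-mean-square error obeys the same bound with $M=(\mathbb E\|y_t-\mu\|^2)^{1/2}$. If $\Gamma$ is diagonalizable over $\mathbb C$, one may take $\eta=0$.*

*In particular, the error can be made $\mathcal O(\lambda_{\max}^L)$, uniformly in $t$, if either*

- *(a) $\Gamma$ is diagonalizable over $\mathbb C$, or*
- *(b) $\lambda_{\max}>0$ and $\|H_l\|=\mathcal O(\lambda_{\max}^l)$.*

*Proof sketch (the complete proof is in Appendix A).* Truncating (3) costs at most $M\tau_L$. If $\Gamma$ is diagonalizable, the tensor with slices $H_1,\dots,H_L$ has one complex rank-one term per eigenvalue. To each conjugate pair we apply
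$$
u\circ v\circ w+\bar u\circ\bar v\circ\bar w
=\frac83\sum_{\omega^3=1}\operatorname{Re}(\omega u)\circ\operatorname{Re}(\omega v)\circ\operatorname{Re}(\omega w). \tag{5}
$$
There are three cube roots of unity, which gives $n+3m$. They sum to zero, which gives $n+2m$. Any other $\Gamma$ is a limit of diagonalizable matrices with the same $n$ and $m$. ∎

Case (a) with bounded observations is the result proved in [1]. Table 1 compares the two arguments.

| Step | Lee et al. [1, Appendix B] | This paper |
|---|---|---|
| Error bound | Entrywise estimates in an eigenbasis | Triangle inequality |
| Powers of $\Gamma$ | Real modal form, with recursions for its $2\times2$ blocks | Scalar powers $\lambda_j^l$ |
| CP rank | An enlarged factorization into three block matrices | Identity (5) |
| Tucker rank | A separate signed core tensor and lag matrix | The factors in (5) sum to zero |
| Non-diagonalizable $\Gamma$ | Not covered | Continuity |

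*Table 1: The steps of the two proofs.*

## 4 Related Work

**Autoregressive approximations of Kalman filters.** Unrolling the filter as in (3) and truncating it is standard. It is used in [1], and also by Kozdoba et al. [5], H. Lee and Zhang [6], and Sattar et al. [7] to learn predictors of unknown systems. We claim no novelty for this step.

**Low-rank autoregressive tensors.** The approximation result and its two ranks are due to Lee et al. [1], who also start from the eigenvectors of $\Gamma$. Zheng [8] expands the autoregressive coefficients of VARMA models in a real Jordan basis, and motivates the assumption of distinct eigenvalues by their density. Huang et al. [9] allow Jordan blocks and interpret the expansion as a Tucker decomposition. Unlike these constructions, ours keeps the modes complex until the last step and never computes a core tensor.

**Real and complex tensor rank.** A conjugate pair costs three real terms for the same reason that a complex product costs three real multiplications, an observation attributed to Gauss (see [10, Section 5.1]). The CP construction in [1] is a matrix version of that formula. Identity (5) is a symmetric version, and is also classical: it is the polarized form of a decomposition of $x^3-3xy^2$ into three real cubes. Our contribution is to use this version, whose factors sum to zero, to prove both rank bounds together. Approximating a tensor by tensors of lower rank, as our perturbation may do, is the familiar phenomenon of border rank [11].

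## 5 Results on Sharpness

We now check that conditions (a) and (b) do not restrict the result unnecessarily.

### 5.1 Condition (b) Is Necessary

**Proposition 2 (The First Omitted Lag Bounds the Error Below).** *Let $f$ be any measurable function of $y_{t-1},\dots,y_{t-L}$, used to approximate $\hat y_t^{(\mathsf{LDS})}$. Its worst-case error over histories with $\|y_s-\mu\|\le M$ is at least $M\|H_{L+1}\|$. Its root-mean-square error is at least $\sqrt{\sigma/N}\,\|H_{L+1}\|$, where $\sigma$ is the least eigenvalue of $R$.*

The reason is that $f$ cannot see $y_{t-L-1}$, and Appendix B gives the proof. For $\lambda_{\max}>0$, Proposition 1 therefore gives the rate $\mathcal O(\lambda_{\max}^L)$ for exactly those systems where order-$L$ autoregressions of any rank can attain it.

### 5.2 A Jordan Block Can Break the Rate

Given a square matrix $G$ of spectral norm less than $1/2$, consider the stable LDS with
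$$
A=2G,\qquad C=R=I,\qquad Q=I-2GG^\top\succ0,\qquad b=d=0. \tag{6}
$$
Then $\Sigma=I$ and $K=I/2$ solve (2), so $\Gamma=G$ and $H_l=G^l$. Taking
$$
G=\frac15\begin{pmatrix}1&1\\0&1\end{pmatrix}
\qquad\text{gives}\qquad
\lambda_{\max}=\frac15,\qquad \|H_{L+1}\|=(L+2)\,\lambda_{\max}^{L+1}.
$$
By Proposition 2, no order-$L$ autoregressions achieve error $\mathcal O(\lambda_{\max}^L)$ for this system. The statement in [1] thus needs a hypothesis such as (a) or (b).

### 5.3 Nilpotent Filters

When $\lambda_{\max}=0$, the stated rate means that the error is exactly zero for large $L$. Case (a) covers $\Gamma=0$. For other nilpotent $\Gamma$, Appendix B shows that the Tucker claim always holds. It also shows that the CP claim can fail, although (4) makes the CP error arbitrarily small.

## 6 Discussion

The Tucker and CP ranks in the SALT approximation are two ways of counting one decomposition. Both ranks suffice for every stable LDS, and only the rate depends on the Jordan structure of the filter. For any $\rho\in(\lambda_{\max},1)$ we have $\|\Gamma^l\|=\mathcal O(\rho^l)$, so (4) with $\eta=\rho^L$ always gives error $\mathcal O(\rho^L)$. Like the original proposition, our result concerns a single LDS and does not bound the error near the transitions of a switching system.

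## Appendix A: Proof of Proposition 1

We must find one model with Tucker rank $n+2m$ and CP rank $n+3m$ that satisfies (4).

**Reducing to the Tensor.** Given a real tensor $\mathcal T$, choose the bias $\beta=\mu-\sum_{l\le L}T_l\mu$. By (1) and (3),
$$
\hat y_t^{(\mathsf{LDS})}-\hat y_t^{(\mathsf{SALT})}
=\sum_{l\le L}(H_l-T_l)(y_{t-l}-\mu)+\sum_{l>L}H_l\,(y_{t-l}-\mu).
$$
Apply the triangle inequality, either pointwise or in root mean square. Both versions of (4) follow once we find a tensor $\mathcal T$ that has the two decompositions and satisfies
$$
\sum_{l\le L}\|H_l-T_l\|\le\eta. \tag{7}
$$

**Factoring the Tensor.** Suppose $\Gamma$ is diagonalizable. We show that $T_l=H_l$ works, so that $\eta=0$ is allowed. Choose an eigenbasis $p_1,\dots,p_D$ with eigenvalues $\lambda_1,\dots,\lambda_D$, taking real vectors for real eigenvalues and conjugate vectors for conjugate pairs. The dual basis, defined by $q_i^\top p_j=\mathbb 1_{i=j}$, is unique and so follows the same pattern. Since $\Gamma^{l-1}=\sum_j\lambda_j^{l-1}p_jq_j^\top$,
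$$
\mathcal T=\sum_{j=1}^D\,(Cp_j)\circ\big((AK)^\top q_j\big)\circ\big(1,\lambda_j,\dots,\lambda_j^{L-1}\big). \tag{8}
$$
This sum has $n$ real terms and $m$ conjugate pairs of terms.

To verify (5), take complex scalars $x,y,z$ and $\omega^3=1$, and expand
$$
8\operatorname{Re}(\omega x)\operatorname{Re}(\omega y)\operatorname{Re}(\omega z)
=(\omega x+\omega^{-1}\bar x)(\omega y+\omega^{-1}\bar y)(\omega z+\omega^{-1}\bar z).
$$
The terms $xyz$ and $\bar x\bar y\bar z$ carry $\omega^{\pm3}=1$. Every other term carries $\omega^{\pm1}$, which sums to zero over the three roots. The sum over $\omega$ is therefore $3(xyz+\bar x\bar y\bar z)$, which is (5) entry by entry.

Applying (5) to each pair in (8) writes $\mathcal T$ as a sum of $n+3m$ real outer products. This is the CP decomposition. In each mode, the three factors that come from one pair sum to zero, so all the factors lie in the span of $n+2m$ real vectors. Expanding them in these vectors gives the Tucker decomposition.

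**Removing Diagonalizability.** By the real Schur theorem [12, Theorem 2.3.4], any $\Gamma$ is similar over $\mathbb R$ to a block triangular matrix with a $1\times1$ diagonal block for each real eigenvalue and a $2\times2$ block for each conjugate pair. Add $j\varepsilon I$ to the $j$-th diagonal block and transform back, obtaining a real matrix $\Gamma_\varepsilon$. Real shifts preserve $n$ and $m$. For all but finitely many $\varepsilon$, the eigenvalues are distinct, so $\Gamma_\varepsilon$ is diagonalizable.

The previous step used no relation among $C$, $\Gamma$ and $AK$. It therefore gives both decompositions for the tensor with slices $T_l=C\,\Gamma_\varepsilon^{l-1}AK$. These $L$ slices tend to $H_1,\dots,H_L$ as $\varepsilon\to0$, so (7) holds for small $\varepsilon$.

**Reading Off the Rate.** We have $\|H_l\|\le c\,\lambda_{\max}^{l-1}$ for a constant $c$ depending only on the LDS. This follows from the expansion of $\Gamma^{l-1}$ in case (a), with $0^0=1$, and is the hypothesis in case (b). Hence $\tau_L\le c\,\lambda_{\max}^L/(1-\lambda_{\max})$. Take $\eta=0$ in case (a) and $\eta=\lambda_{\max}^L$ in case (b). ∎

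## Appendix B: Proofs for Section 5

Proposition 1 does not depend on this appendix.

**Proof of Proposition 2.** Choose a vector $e$ with $\|e\|=M$ and $\|H_{L+1}e\|=M\|H_{L+1}\|$. Consider the two histories that equal $\mu$ except that $y_{t-L-1}=\mu\pm e$. The function $f$ takes the same value on both, while the predictions (3) differ by $2H_{L+1}e$. On one of the two, the error is at least $M\|H_{L+1}\|$.

Under the Gaussian law, the noise $\delta_{t-L-1}$ enters no observation other than $y_{t-L-1}$. By (3), the error is $H_{L+1}\delta_{t-L-1}+\xi$ with $\xi$ independent of $\delta_{t-L-1}$. Let $h^\top$ be a row of $H_{L+1}$ with $\|h\|_1=\|H_{L+1}\|$. Conditioning on $\xi$ shows that the corresponding coordinate of the error has mean square at least
$$
h^\top Rh\ \ge\ \sigma\|h\|_2^2\ \ge\ \frac{\sigma}{N}\,\|H_{L+1}\|^2 . \qquad ∎
$$

**Nilpotent Filters.** Let $\lambda_{\max}=0$ and $L\ge D$. Then $n=D$, $m=0$ and $\Gamma^D=0$, so $\tau_L=0$. The tensor with slices $H_1,\dots,H_L$ has a Tucker decomposition of rank $D$. Its factors are the columns of $C$, the rows of $AK$, and the first $D$ coordinate vectors of $\mathbb R^L$, and its core has slices $I,\Gamma,\dots,\Gamma^{D-1}$. The Tucker error is therefore zero.

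For CP, take (6) with $G=J/5$, where $J$ is the $4\times4$ nilpotent Jordan block. Zero error forces $T_l=G^l$ for all $l\le L$. We bound the CP rank of this tensor by the standard substitution method [13]. A decomposition of rank $r$ expresses $J$, $J^2$ and $J^3$ as linear combinations of the same $r$ matrices of rank at most one. Because $J^2$ and $J^3$ are linearly independent, their two coefficient vectors have a nonzero $2\times2$ minor. We can thus choose $\alpha_2,\alpha_3$ so that two coefficients of $J+\alpha_2J^2+\alpha_3J^3$ vanish. This matrix has rank three, so $r-2\ge3$. Zero error requires $r\ge5$, whereas $n+3m=4$. ∎
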